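# Normalized Path-Derivative Gradients Either Ascend an Evidence Bound or Can Cycle Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-derivative gradient of an $f$-divergence weights each sample by a function of its density ratio. In practice the target is unnormalized, so the weights are divided by their sum or their maximum within a minibatch, or are replaced by ranks. We determine when such an update is the gradient of an objective, and what happens when it is not. For monotone weighting rules there are exactly two possibilities. Either the mean update is the gradient of a multi-sample lower bound on the evidence, or the rule is dynamically universal. In the second case its Bures–Wasserstein flow has an attracting periodic orbit for some Gaussian mixture in the plane, and chaotic attractors in higher dimension. Self-normalization, max-normalization, rank weights and the wake update of reweighted wake-sleep are all universal, at every batch size of at least two. We also give explicit corrected weights that restore an objective for the forward KL, Hellinger and Jensen–Shannon divergences.

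## 1 Introduction

Variational inference fits a tractable distribution $q_\theta$ to a density $p$ whose normalizing constant $Z$ is unknown. The usual criterion is the reverse Kullback–Leibler (KL) divergence. Its tendency to understate uncertainty has drawn attention to other $f$-divergences. Yi and Liu (2023) derived their gradients by distilling Wasserstein gradient flows into a sampler $x_\theta\sim q_\theta$:

$$-\nabla_\theta D_f(p/Z\,\|\,q_\theta)=\mathbb E\big[r^2f''(r)\,\nabla_x\log r\circ\nabla_\theta x_\theta\big],\qquad r=\frac{p}{Zq_\theta}.\tag{1}$$

Here $\circ$ denotes the chain rule through the sample.

The weights in (1) involve $Z$ and can span many orders of magnitude. Implementations therefore compare the samples of a minibatch with one another. Yi and Liu, following Dieng et al. (2017), divide the ratios by the largest one. Vaitl et al. (2022) divide by their sum, and Wang et al. (2018) use their ranks.

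Dividing by a common number only rescales the gradient of a given batch. That number is correlated with the gradient, however, so the mean direction changes. Such a bias could be harmless, because the new mean might be the exact gradient of a nearby objective, as it is for importance-weighted bounds. We show that for these methods there is in general no such objective. Our contributions are the following.

1. We give a necessary and sufficient condition for a monotone weighting rule to produce a gradient. The resulting objective is always a lower bound on $\log Z$, up to a positive factor.
2. We prove that every other monotone rule is universal. Any diffeomorphism of a closed manifold can be approximated by a return map of its flow on Gaussians. The stochastic algorithm can fail to converge with probability arbitrarily close to one.
3. We show that the standard normalizations are universal. Among monotone rules whose weights sum to one, only the reverse KL rule is not.
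4. We construct bounded nonnegative weights, independent of $Z$, that give the exact gradient of a consistent approximation to $D_f$, for a class of $f$ that includes the forward KL divergence.

## 2 Background

Throughout, $p=e^{-V}$ is integrable on $\mathbb R^n$, and $V$ is $C^1$ with a polynomially bounded gradient. The variational family is $q_\theta=\mathcal N(\mu,\Sigma)$, with $\Sigma=SS^T$, $\theta=(\mu,S)$ and $x_\theta=\mu+Sz$ for standard Gaussian $z$.

### 2.1 Batch Rules

Fix a batch size $N\ge2$. Draw $x_1,\dots,x_N$ independently from $q_\theta$ and put $u_i=\log p(x_i)-\log q_\theta(x_i)$. We write $u=(u_1,u')$. If $F(u_1,u')$ is symmetric in the entries of $u'$, we set $F_i(u)=F(u_i,(u_j)_{j\ne i})$.

**Definition 1.** A *rule* is a bounded Borel function $w:\mathbb R^N\to[0,\infty)$, symmetric in $u'$ and not almost everywhere zero, with two properties.

- It does not depend on $Z$, that is, $w(u+t\mathbf 1)=w(u)$ for all $t$.
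- It has a Lipschitz primitive $h$, symmetric in $u'$ and $C^1$ outside a closed null set $\mathcal S$. Being a primitive means that $h(t,u')-h(s,u')=\int_s^tw(v,u')\,dv$ for all $s,t,u'$.

The rule is *monotone* if $w$ is nonincreasing in each of $u_2,\dots,u_N$.

Monotonicity says that a sample does not gain weight when a competitor's ratio increases. A rule defines the algorithm

$$\theta\leftarrow\theta+\tau G,\qquad G=\sum_{i=1}^Nw_i(u)\,\nabla_x\log\frac{p}{q_\theta}(x_i)\circ\nabla_\theta x_i.\tag{2}$$

The choice $w=1/N$ is the reverse KL estimator of Roeder et al. (2017).

### 2.2 The Bures–Wasserstein Flow of a Rule

We attach two more functions to a rule:

$$k(u)=\int_0^\infty e^{-t}h(u_1+t,u')\,dt,\qquad g(u)=\int_0^\infty e^{-t}w(u_1+t,u')\,dt.$$

Integration by parts gives $g=\partial_1k=k-h$. Thus $k$ and $g$ are Lipschitz. With $D_i=\partial_i-\partial_i^2$, we have $w_i=(1-\partial_i)g_i=D_ik_i$.

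**Lemma 1.** *Let $\rho_\theta$ be the law of $u_1$. The components of $\mathbb EG$ are those of the one-form*

$$\omega_\theta=N\,\mathbb E\big[h(u)\,d_\theta\log q_\theta(x_1)\big]=N\,d_{\theta'}\!\int k\,d\big(\rho_{\theta'}\otimes\rho_\theta^{\otimes(N-1)}\big)\Big|_{\theta'=\theta}.\tag{3}$$

The proof is in Appendix A.1. The first equality is the double reparameterization identity of Tucker et al. (2019). It shows that the score-function update $\sum_ih_i(u)\nabla_\theta\log q_\theta(x_i)$ has the same mean as (2), so our results cover it too.

The form $\omega$ depends only on $(\mu,\Sigma)$. Write $\omega=m\cdot d\mu+\operatorname{tr}(A\,d\Sigma)$ with $A$ symmetric. Then $\mathbb EG=(m,2AS)$, which is horizontal in the sense of Yi and Liu. The equation $\dot\theta=\mathbb EG$ therefore projects to the vector field

$$X:\qquad\dot\mu=m,\qquad\dot\Sigma=2(A\Sigma+\Sigma A).$$

This is the Bures–Wasserstein dual of $\omega$. For $w=1/N$ it is the flow of Lambert et al. (2022).

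## 3 A Dichotomy for Batch Rules

Let $M=\{\mathcal N(0,\operatorname{diag}\sigma^2):\sigma\in(0,\infty)^n\}$. The Bures–Wasserstein metric on $M$ is the Euclidean metric in $\sigma$.

**Definition 2.** A rule is *universal* if the following holds. Given $n$, smooth functions $a,b,c$ of $\sigma$, a compact box $K\subset M$ and $\eta>0$, there are a finite Gaussian mixture $p$ on $\mathbb R^n$ and a constant $\Lambda>0$ such that:

1. $X$ is $C^1$, $M$ is invariant, and $\|\Lambda X|_M-(a\nabla b+\nabla c)\|_{C^1(K)}<\eta$;
2. in a neighborhood of $K$, the mean and the off-diagonal covariances decay exponentially.

**Theorem 1.** *For a monotone rule, exactly one of the following holds.*

**(A)** *We have $\partial_2g_1=\partial_1g_2$ almost everywhere. Then there are a symmetric function $\Phi$ and a constant $\kappa>0$ such that $w_i=D_i\Phi$ and, for every target,*

$$\mathbb EG=\nabla_\theta\,\mathbb E\Phi(u),\qquad\kappa^{-1}\mathbb E\Phi(u)\le\log Z.$$

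*Equality holds when $q_\theta=p/Z$.*

**(B)** *The rule is universal.*

The next statement explains the name.

**Theorem 2.** *Let $w$ be universal.*

**(a)** *For some finite Gaussian mixture on $\mathbb R^2$, the field $X$ has an asymptotically stable nonconstant periodic orbit $\mathcal O$.*

**(b)** *For that target, run (2) from near $\mathcal O$ with steps $\tau_j$ satisfying $\sum\tau_j=\infty$. Given $\beta>0$, if $\sum\tau_j^2$ is small enough, then with probability at least $1-\beta$ the limit set of $(\mu_j,\Sigma_j)$ is all of $\mathcal O$.*

**(c)** *Let $T$ be a smooth diffeomorphism of a closed manifold. For some $n$ and some finite Gaussian mixture on $\mathbb R^n$, the field $X$ has an asymptotically stable invariant manifold with a return map as $C^1$-close to $T$ as desired.*

If $T$ is a hyperbolic automorphism of the torus, structural stability of Anosov maps makes the return map conjugate to $T$. The attractor is then chaotic.

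Theorem 2 is proved in Appendix C. Gradient flows have no nonconstant periodic orbits, so (A) and (B) exclude each other. The conclusions in (A) are proved in Appendix A.2. We now explain why failure of the identity in (A) forces (B).

### 3.1 Geometry on the Law of the Log Ratio

By (3), the update sees the target only through the map $\theta\mapsto\rho_\theta$. Let $E=L^1(\mathbb R,(1+|t|)dt)$, and let $E_0$ consist of its elements of integral zero. For $\rho\in E$ and $\delta,\delta_1,\delta_2\in E_0$, define

$$\Omega_\rho(\delta)=N\langle k,\delta\otimes\rho^{\otimes(N-1)}\rangle,$$

$$C_\rho(\delta_1,\delta_2)=N(N-1)\langle k_2-k_1,\delta_1\otimes\delta_2\otimes\rho^{\otimes(N-2)}\rangle,$$

where brackets denote integration. Thus $\Omega$ is a one-form on a space of densities, $\omega$ is its pullback, and $C=d\Omega$. The Frobenius obstruction $\Omega\wedge d\Omega$ is

$$P_\rho(\delta_1,\delta_2,\delta_3)=\Omega_\rho(\delta_1)C_\rho(\delta_2,\delta_3)+\Omega_\rho(\delta_2)C_\rho(\delta_3,\delta_1)+\Omega_\rho(\delta_3)C_\rho(\delta_1,\delta_2).$$

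We call the rule *non-integrable* if $P_\rho\ne0$ for some probability density $\rho\in E$.

**Lemma 2.** *A monotone rule that violates the identity in (A) is non-integrable.*

**Proposition 1.** *Every non-integrable rule, monotone or not, is universal.*

These are proved in Appendices A.3 and B, and they complete the proof of Theorem 1.

The proof of Proposition 1 starts from the improper target $\prod_j|x_j|^{-1}$, for which $\rho_\theta$ is constant on $M$. Random perturbations of its log density act on $\rho_\theta$ by a convolution whose Fourier multiplier never vanishes. We can therefore prescribe small variations of $\rho_\theta$. We choose them so that the first-order force vanishes and the second-order force is $a\,db+dc$. Finally we approximate the result by a Gaussian mixture.

**Remark 1.** Put $W(t)=N\,\mathbb Ew(t,u')$. At each $\theta$, the mean update has the form (1), with weight $W(u_1)$. The difficulty is that the corresponding $f$ changes with $\theta$. Without a parametric restriction, particles would move with velocity $W\nabla\log(p/q)$. Smooth, sufficiently decaying solutions then satisfy $\frac{d}{dt}\mathrm{KL}=-\mathbb E[W|\nabla\log(p/q)|^2]\le0$. So the cycles come from distilling that flow into the variational family.

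**Remark 2.** The proofs also apply to the diagonal Gaussian family. One simply omits the off-diagonal coordinates.

### 3.2 Special Cases

For $\alpha>0$, let $\pi_i=e^{\alpha u_i}/\sum_je^{\alpha u_j}$. Applying $(1-\partial_1)(1-\partial_2)$ to the identity in (A) shows that it implies

$$D_2w_1=D_1w_2\quad\text{as distributions.}\tag{4}$$

- **Weights that sum to one.** Suppose that (A) holds and $\sum_iw_i=1$. Appendix A.2 gives $\sum_i\partial_i\Phi=\kappa$, so $\Delta\Phi=\kappa-1$. Each $g_i=\partial_i\Phi$ is then bounded and harmonic, hence constant by Liouville's theorem. Thus $w=1/N$ almost everywhere. *Every other monotone rule whose weights sum to one is universal.*

- **Self-normalization.** The rule $w=\pi_1$ has primitive $\alpha^{-1}\log\sum_je^{\alpha u_j}$. It is universal by the previous case. For $\alpha=1$ it is the forward KL path estimator of Vaitl et al. (2022).

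- **Max-normalization.** The rule $w=\exp(\alpha(u_1-\max_ju_j))$ is used in the logistic regression experiments of Yi and Liu, with $\alpha\in\{\frac12,1,2\}$. It is monotone. A primitive is $\psi(u_1-\max_{j\ge2}u_j)$, where $\psi'(t)=\min(1,e^{\alpha t})$. Where $u_2$ is the largest coordinate, $D_1w_2=0$ but $D_2w_1=-(\alpha+\alpha^2)w_1$. Hence (4) fails and the rule is universal.

- **Ranks.** Give weight $c_m$ to the sample with the $m$-th smallest ratio, where $0\le c_1\le\dots\le c_N$. This includes the tail-adaptive method of Wang et al. (2018). If $u_{(m)}$ are the order statistics of $u'$, then
$$h=c_1u_1+\sum_m(c_{m+1}-c_m)(u_1-u_{(m)})_+,\qquad g=c_1+\sum_m(c_{m+1}-c_m)\min(1,e^{u_1-u_{(m)}}).$$
Where $u_1<u_2=u_{(m)}$, we have $\partial_1g_2=0$ and $\partial_2g_1=-(c_{m+1}-c_m)e^{u_1-u_2}$. The rule is universal unless all the $c_m$ agree.

- **The wake update.** Reweighted wake-sleep (Bornschein and Bengio, 2015) updates $q_\theta$ by $\sum_i\pi_i\nabla_\theta\log q_\theta(x_i)$ with $\alpha=1$. Here $h=\pi_1$ and $w=\pi_1(1-\pi_1)$. This rule is not monotone, but Appendix A.4 shows that it is non-integrable. It is therefore universal, even with the generative model held fixed.

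- **Importance-weighted bounds.** For $0<\alpha\le1$, the function $\Phi=\alpha^{-1}\log\frac1N\sum_je^{\alpha u_j}$ gives $w=(1-\alpha)\pi_1+\alpha\pi_1^2$. These are the estimators of Tucker et al. (2019) and Daudel et al. (2023). They belong to case (A).

### 3.3 An Illustrative Example

Take $n=2$ and $s=\sigma-(2,2)$. The choices $a=2s_1$, $b=s_2$ and $c=-s_1s_2-\frac14(1-|s|^2)^2$ give

$$a\nabla b+\nabla c=(-s_2,s_1)+(1-|s|^2)s.\tag{5}$$

The unit circle is a hyperbolic attracting cycle of (5). For the target supplied by Definition 2, the mean and the correlation of $q_\theta$ tend to zero while its two standard deviations oscillate forever.

That target depends on $N$. A single target, however, can defeat all batch sizes.

**Corollary 1.** *Fix $\alpha>0$. There is a smooth positive density on $\mathbb R^2$, with bounded $\nabla\log p$, for which the self-normalized flow has an asymptotically stable periodic orbit for every $N\ge2$.*

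See Appendix C.4 for the proof.

## 4 Restoring an Objective for $f$-Divergences

Theorem 1 suggests how to repair these estimators: choose $\Phi$ first and differentiate it. Let $f\in C^2(0,\infty)$ be strictly convex with $f(1)=0$. Assume that $f(0):=f(0+)$ is finite and that $s^2f''(s)$ is bounded near zero. Put

$$r_i=e^{u_i},\qquad\bar r=\frac1N\sum_jr_j,\qquad s_i=\frac{r_i}{\bar r},\qquad\pi_i=\frac{s_i}N,\qquad\kappa=2f'(N)+2f(0)>0.$$

**Proposition 2.** *The weights*

$$w_i=\frac1N\sum_js_j^2f''(s_j)(\mathbf 1_{i=j}-\pi_i)^2+\pi_i^2\Big[\kappa-2f'(s_i)+2\sum_j\pi_jf'(s_j)\Big]\tag{6}$$

*form a rule. They satisfy $\mathbb EG=-\nabla_\theta\mathcal D_N$, where*

$$\mathcal D_N=\mathbb Ef(s_1)+\kappa\,(\log Z-\mathbb E\log\bar r).$$

*The objective $\mathcal D_N$ is nonnegative and vanishes only at $q_\theta=p/Z$. If $f'(s)=o(s)$ as $s\to\infty$ and $\mathbb Er_1^2<\infty$, then $\mathcal D_N\to D_f(p/Z\,\|\,q_\theta)$ as $N\to\infty$.*

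The proof is in Appendix D. The proposition covers the $\alpha$-divergences with $0<\alpha<2$. It also covers the Jensen–Shannon divergence, for which $Z$ does not factor out of (1). For the forward KL divergence, (6) becomes

$$w_i=\pi_i(1-\pi_i)+2\pi_i^2\Big[1-\log\pi_i+\sum_j\pi_j\log(N\pi_j)\Big].$$

The first term is the wake update. The second removes its curl and needs no further evaluations of $p$.

## 5 Related Works

**Path-derivative gradients.** Roeder et al. (2017) introduced the reverse KL estimator. Formula (1) appears in Wang et al. (2018), and Yi and Liu (2023) gave its Wasserstein interpretation. Geffner and Domke (2021) showed that unbiased $\alpha$-divergence gradients can have exponentially small signal-to-noise ratio. The implication from a bound to its path estimator is due to Tucker et al. (2019), and was developed by Daudel et al. (2023). Jiang et al. (2026) study importance-weighted bounds in Bures–Wasserstein space. Theorem 1 supplies the converse implication for monotone rules.

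**Bias from normalization.** Finke and Thiery (2019) interpret several self-normalized updates as adaptive importance sampling. Vaitl et al. (2022) analyze their bias and variance for large batches. McNamara et al. (2024) describe a tendency of the wake update to concentrate mass. We know of no earlier classification of the rules that have an objective, nor of an earlier proof that these updates can cycle. Nota and Thomas (2020) ask an analogous question about discounted policy gradients.

**Universality of dynamics.** Theorem 2 is in the spirit of Smale's (1976) theorem on competing species. The use of Nash's embedding theorem to realize a flow from an adapted one-form follows an idea of Tao (2017). Replacing a random function by a rapidly varying deterministic one is the standard Young measure construction.

## 6 Discussion

Normalizing weights within a batch can destroy the gradient structure that links black-box variational inference to Wasserstein gradient flows. For monotone rules, one identity decides whether that structure survives.

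Our counterexamples are existence results. Their mixtures may have many narrow components, and their cycles may be slow. We do not show that cycling is common in applications, and we do not know whether it can occur for log-concave targets. The consistency in Proposition 2 is pointwise in $\theta$, and we have not evaluated the corrected weights empirically.

## References

- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Bornschein, J. and Bengio, Y. (2015). Reweighted wake-sleep. *ICLR*.
- Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders. *JMLR*.
- Dieng, A., Tran, D., Ranganath, R., Paisley, J. and Blei, D. (2017). Variational inference via χ upper bound minimization. *NeurIPS*.
- Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*
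- Finke, A. and Thiery, A. (2019). On importance-weighted autoencoders. Preprint.
- Geffner, T. and Domke, J. (2021). On the difficulty of unbiased alpha divergence minimization. *ICML*.
- Jiang, P., Matsubara, T. and Tran, M.-N. (2026). Bures-Wasserstein importance-weighted evidence lower bound. arXiv:2602.04272.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- McNamara, D., Loper, J. and Regier, J. (2024). Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. *AISTATS*.
- Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.*
- Nota, C. and Thomas, P. (2020). Is the policy gradient a gradient? *AAMAS*.
- Roeder, G., Wu, Y. and Duvenaud, D. (2017). Sticking the landing. *NeurIPS*.
- Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.*
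- Tao, T. (2017). On the universality of potential well dynamics. *Dynamics of PDE*.
- Tucker, G., Lawson, D., Gu, S. and Maddison, C. (2019). Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*.
- Vaitl, L., Nicoli, K., Nakajima, S. and Kessel, P. (2022). Gradients should stay on path. arXiv:2207.08219.
- Wang, D., Liu, H. and Liu, Q. (2018). Variational inference with tail-adaptive f-divergence. *NeurIPS*.
- Yi, M. and Liu, S. (2023). Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090.

# Appendix

## A The One-Form of a Rule

### A.1 Proof of Lemma 1

Fix $u'$, and freeze $\theta$ in $U(x)=\log p(x)-\log q_\theta(x)$. The function $H(x)=h(U(x),u')$ is locally Lipschitz. Its gradient is $w(U,u')\nabla U$ almost everywhere, and this is polynomially bounded. Differentiating $\mathbb E_{q_\theta}H$ through the sample and through the density gives

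$$\mathbb E[\nabla H\circ\nabla_\theta x]=\mathbb E[H\,\nabla_\theta\log q_\theta].$$

Averaging over $u'$ and summing over the batch proves the first equality in (3).

For the second, again fix $u'$. Then

$$d_\theta\int k(\log p-\log q_\theta,u')\,q_\theta\,dx=\mathbb E[(k-\partial_1k)\,d_\theta\log q_\theta],$$

and $k-\partial_1k=h$. This step uses only the integrability of $\log p$. ∎

### A.2 Case (A) of Theorem 1

By symmetry, $\partial_jg_i=\partial_ig_j$ for all $i,j$. The Lipschitz field $(g_i)$ is thus $\nabla\Phi$ for a unique $\Phi$ with $\Phi(0)=0$. Uniqueness makes $\Phi$ symmetric, and $D_i\Phi=(1-\partial_i)g_i=w_i$. Differentiation under the integral gives

$$\nabla_\theta\mathbb E\Phi=\sum_i\mathbb E[(\Phi-\partial_i\Phi)\nabla_\theta\log q_\theta(x_i)].$$

The difference $\Phi-\partial_i\Phi-h_i=\Phi-k_i$ does not depend on $u_i$. Since the score has mean zero, the sum equals $\mathbb EG$.

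The field $\nabla\Phi$ is invariant under shifts by $t\mathbf 1$. Hence $\Phi(u+t\mathbf 1)-\Phi(u)$ is independent of $u$, and it is additive and continuous in $t$. It therefore equals $\kappa t$, where $\kappa=\sum_ig_i$. We have $\kappa>0$ because $w$ is not almost everywhere zero.

In the variables $r_i=e^{u_i}$, we have $r_i^2\partial_{r_i}^2\Phi=-w_i\le0$. So $\Phi$ is concave in each $r_i$ separately. The $r_i$ are independent with mean $Z$, and $N$ applications of Jensen's inequality give

$$\mathbb E\Phi\le\Phi((\log Z)\mathbf 1)=\kappa\log Z.$$

If $q_\theta=p/Z$, every $r_i$ equals $Z$ and equality holds. Monotonicity was not used. ∎

### A.3 Proof of Lemma 2

Take $\delta_i=-\varphi_i'$ with $\varphi_i\in C_c^\infty$. Integration by parts gives

$$\Omega_\rho(\delta_1)=N\langle g,\varphi_1\otimes\rho^{\otimes(N-1)}\rangle,$$

$$C_\rho(\delta_1,\delta_2)=N(N-1)\langle\partial_1g_2-\partial_2g_1,\varphi_1\otimes\varphi_2\otimes\rho^{\otimes(N-2)}\rangle.$$

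The bounded function $\partial_1g_2-\partial_2g_1$ is nonzero and symmetric in $u_3,\dots,u_N$. By polarization, $C_\rho(\delta_1,\delta_2)\ne0$ for some probability density $\rho\in E$ and some $\varphi_1,\varphi_2$.

Monotonicity and shift invariance imply that $w(u_1,u')\to w^*:=\sup w>0$ as $u_1\to\infty$, for every $u'$. The same is true of $g$. By monotonicity, $g_1$ also has a limit as $u_2\to\infty$.

Let $\varphi_3^t$ be a bump of integral one translated by $t$, and put $\delta_3^t=-(\varphi_3^t)'$. As $t\to\infty$, we have $\Omega_\rho(\delta_3^t)\to Nw^*$. For $i=1,2$,

$$\frac{C_\rho(\delta_i,\delta_3^t)}{N(N-1)}=\langle g_2,\delta_i\otimes\varphi_3^t\otimes\rho^{\otimes(N-2)}\rangle-\langle g_1,\varphi_i\otimes\delta_3^t\otimes\rho^{\otimes(N-2)}\rangle.$$

Both terms tend to zero by dominated convergence, because $\delta_i$ and $\delta_3^t$ have integral zero. Hence $P_\rho(\delta_1,\delta_2,\delta_3^t)\to Nw^*C_\rho(\delta_1,\delta_2)\ne0$. ∎

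### A.4 The Wake Update

Fix a probability density $\rho\in E$. Since $g>0$, we have $\Omega_\rho\ne0$. If $P_\rho=0$, then $C_\rho$ vanishes on $\ker\Omega_\rho$ and so has rank at most two. We show that its rank is at least four.

For $\delta_i=-\varphi_i'-\varphi_i''$, the quantity $C_\rho(\delta_1,\delta_2)$ is a bilinear form in $\varphi_1,\varphi_2$. Its kernel is the integral against $\rho^{\otimes(N-2)}$ of

$$N(N-1)(D_1w_2-D_2w_1)=2N(N-1)\,\pi_1\pi_2(\pi_2-\pi_1).$$

Evaluate this continuous kernel at the points $t,t+1,2t,2t+1$. As $t\to\infty$, the resulting matrix tends to a block-diagonal matrix with two invertible $2\times2$ blocks. ∎

## B Proof of Proposition 1

### B.1 Random Targets

Let $\gamma$ be the probability measure on $\mathbb R^n$ with density proportional to $e^{-|x|}$. A *random target* is the law of a pair $(x,v)\in\mathbb R^n\times\mathbb R$ with $x\sim\gamma$ and $\mathbb E|v|<\infty$. An ordinary target corresponds to $v=\log p(x)$.

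Given $\theta$, draw independent pairs $(x_i,v_i)$, with $x_i\sim q_\theta$ and $v_i$ from the conditional law of $v$ given $x=x_i$. Put $u_i=v_i-\log q_\theta(x_i)$ and define $\omega$ by (3). The two expressions there still agree, by the second step of A.1.

We call a random target *regular* if $\mathbb P(u\in\mathcal S)=0$ for every $\theta$. We call it *symmetric* if it is invariant under sign changes of the coordinates of $x$.

**Lemma 3.** *For a regular target, $\omega$ is $C^1$. If regular targets converge to a regular target in the Wasserstein-1 distance $W_1$, their forms converge in $C^1$ on compact parameter sets.*

*Proof.* Write the first expression in (3) as an integral against $N$ copies of the law of $(x,v)$, inserting the factors $dq_\theta/d\gamma$. Since $h$ is Lipschitz and $u\notin\mathcal S$ almost surely, we may differentiate under the integral.

On compact parameter sets, the integrand and its derivative are bounded by $C(1+\sum_i|v_i|)$. They are jointly continuous in $(\theta,x,v)$ wherever $u\notin\mathcal S$. Convergence in $W_1$ gives weak convergence and uniform integrability of $v$. The continuous mapping theorem then gives convergence of both integrals along every convergent sequence of parameters. This proves continuity and local uniform convergence. ∎

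**Lemma 4.** *Every symmetric random target is a $W_1$-limit of regular symmetric ordinary targets that are finite positive combinations of Gaussian densities.*

*Proof.* By truncation, assume that $v$ is bounded. Partition the positive orthant into small cubes. Since $\gamma$ has no atoms, each cube carries a measurable function $F$ whose conditional distribution on the cube equals that of $v$. Extend $F$ by symmetry. The law of $(x,F(x))$ is within one cube diameter of the given law in $W_1$. By approximation in $L^1(\gamma)$, we may take $F$ bounded, continuous and symmetric.

Choose $c_0>0$ with $e^F\ge2c_0$. Convolve $e^F-c_0e^{-|x|^2}$ with a narrow Gaussian, take a finite Riemann sum on a finer symmetric grid, and add back $c_0e^{-|x|^2}$. This yields uniformly bounded positive combinations $p_m\to e^F$ pointwise. They satisfy $|\log p_m|\le C+|x|^2$, so $\log p_m\to F$ in $L^1(\gamma)$.

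Each $p_m$ has several distinct components and is therefore not proportional to a Gaussian. Thus $\log p_m-\log q_\theta$ is analytic and nonconstant, and its law has a density. Hence $p_m$ is regular. ∎

### B.2 A Stable Family of Equilibria

For a regular symmetric target, $X$ commutes with the coordinate sign changes. Their common fixed set is $M$, which is therefore invariant. The transverse coordinates $y=(\mu_j,\Sigma_{jl})$, with $j<l$, transform by distinct nontrivial characters. Consequently, with $\sigma_j=\Sigma_{jj}^{1/2}$,

$$\dot y=L(\sigma)y+o(|y|)$$

uniformly on $K$, where $L(\sigma)$ is diagonal. Call the target *stable* if the diagonal entries of $L$ are negative on $K$. Stability implies property 2 of Definition 2, and it survives symmetric $C^1$-small perturbations.

Consider the random target

$$v=-\sum_j\log|x_j|+\xi,\qquad\xi\sim\chi_R(t)\,dt,\qquad\chi_R(t)=\frac{2}{\pi R}\Big(1+\frac{t^2}{R^2}\Big)^{-2},\tag{7}$$

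with $\xi$ independent of $x$. It is regular and symmetric. We claim that it is stable for large $R$.

Write $u_i=\bar u_i+\xi_i$. Averaging over the noise replaces $w$ by $\bar w=w*\chi_R^{\otimes N}>0$. It replaces $h$ by

$$\bar h(\bar u)=\int_0^{\bar u_1}\bar w(t,\bar u')\,dt,$$

up to a function of $\bar u'$ that contributes nothing to (3).

Since $|\chi_R'|\le(2/R)\chi_R$ and $w\ge0$, we have $|\partial_i\log\bar w|\le2/R$. Hence $\bar h/\bar w(0)\to\bar u_1$ pointwise as $R\to\infty$, together with its first derivatives. These functions and their first derivatives are bounded by $C(1+|\bar u_1|)\exp(2\sum_i|\bar u_i|/R)$. Moreover, $|\bar u_i|$ has only logarithmic singularities and quadratic growth. Dominated convergence gives

$$\frac{\omega}{N\bar w(0)}\longrightarrow\mathbb E[\bar u_1\,d\log q_\theta(x_1)]=-dJ$$

in $C^1$ on compact sets, where

$$J=\sum_j\Psi(\mu_j/\sigma_j)-\frac12\log\det\operatorname{Corr}(\Sigma),\qquad\Psi(t)=\mathbb E\log|t+z_1|.$$

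The function $\Psi$ is even, and $\Psi''(0)=\mathbb E[(z_1^2-1)\log|z_1|]=1$. The second term of $J$ equals $\frac12\sum_{j<l}\operatorname{Corr}_{jl}^2$ to second order. Thus $J$ is critical on $M$, with positive definite transverse Hessian. This proves the claim. Fix such an $R$.

### B.3 Prescribing the Law of the Log Ratio

Now allow the noise in (7) to have a conditional density $\nu(\log|x|,\cdot)$, where $\log|x|$ is taken coordinatewise. The target remains regular and symmetric. On $M$, put $\ell=\log\sigma$ and $x_j=\sigma_jz_j$. The log ratio is $\xi+\zeta(z)$, where

$$\zeta(z)=\sum_j\big(\tfrac12z_j^2-\log|z_j|+\tfrac12\log2\pi\big).$$

Its density is therefore

$$\rho_\ell(t)=(\mathcal K\nu)(\ell,t):=\mathbb E\,\nu\big(\ell+\log|z|,\ t-\zeta(z)\big).$$

The operator $\mathcal K$ is a convolution on $\mathbb R^{n+1}$. Its multiplier is

$$\mathbb E\,e^{i\lambda\cdot\log|z|-is\zeta(z)}=\prod_j(2\pi)^{-\frac{1+is}2}\,\Gamma(\beta_j)\Big(\frac2{1+is}\Big)^{\beta_j},\qquad\beta_j=\frac{1+i(\lambda_j+s)}2.$$

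This is smooth and nowhere zero.

Call a real Schwartz function *band-limited* if its Fourier transform has compact support. Dividing by the multiplier shows that $\mathcal K$ is a bijection on band-limited functions of $(\ell,t)$. It is also a bijection on band-limited functions of $t$ alone. In both cases the inverse preserves the property of having $t$-integral zero, which means that the Fourier transform vanishes at $s=0$.

Every Schwartz function is bounded by a multiple of $\chi_R(t)$. Let $\varrho$ be band-limited of either kind, with $t$-integral zero. For small $\epsilon$, the function $\chi_R+\epsilon\mathcal K^{-1}\varrho$ is then a conditional probability density. It produces exactly the law $\rho_R+\epsilon\varrho$, where $\rho_R=\mathcal K\chi_R\in E$. By Lemma 3, the target remains stable. Finitely many such small perturbations can be added.

### B.4 Prescribing the Force

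The function $k$ has linear growth, so $P$ is continuous on $E\times E_0^3$. Band-limited functions of integral zero are dense in $E_0$. Non-integrability therefore provides band-limited $\delta_0,\dots,\delta_3\in E_0$ with

$$P_{\rho_R+\delta_0}(\delta_1,\delta_2,\delta_3)\ne0.$$

The polynomial $t\mapsto P_{\rho_R+t\delta_0}(\delta_1,\delta_2,\delta_3)$ is thus nonzero at arbitrarily small $t$. Fix such a $t$, small enough for B.3 to apply with a conditional density at least $\chi_R/2$. Put $\rho_*=\rho_R+t\delta_0$.

Since $P_{\rho_*}=\Omega_{\rho_*}\wedge C_{\rho_*}$ is nonzero on the span of $\delta_1,\delta_2,\delta_3$, a change of basis gives

$$\Omega_{\rho_*}(\delta_1)=\Omega_{\rho_*}(\delta_2)=0,\qquad\Omega_{\rho_*}(\delta_3)=1,\qquad C_{\rho_*}(\delta_1,\delta_2)=1.$$

Let $B_{ij}$ be the derivative of $\Omega_\rho(\delta_j)$ at $\rho_*$ in the direction $\delta_i$. Then $B_{12}-B_{21}=1$.

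Regard $a,b,c$ as functions of $\ell$. After a small change in $C^2(K)$, we may assume that they are band-limited. Then so are

$$Q=\tfrac12B_{11}a^2+B_{21}ab+\tfrac12B_{22}b^2\qquad\text{and}\qquad\tilde c=c-Q.$$

For small $\epsilon$, B.3 gives a stable random target with

$$\rho_\ell=\rho_*+\epsilon\big(a(\ell)\delta_1+b(\ell)\delta_2\big)+\epsilon^2\tilde c(\ell)\delta_3.$$

By (3), $\omega|_M=\Omega_{\rho_\ell}(d\rho_\ell)$. This is a polynomial in $\epsilon$ whose constant and linear terms vanish. In $C^1(K)$,

$$\begin{aligned}\omega|_M&=\epsilon^2\big(d\tilde c+B_{11}a\,da+B_{12}a\,db+B_{21}b\,da+B_{22}b\,db\big)+O(\epsilon^3)\\&=\epsilon^2(a\,db+dc)+O(\epsilon^3).\end{aligned}$$

The field $X$ is tangent to $M$, so $X|_M$ is the dual of $\omega|_M$ for the Euclidean metric in $\sigma$. Thus property 1 of Definition 2 holds with $\Lambda=\epsilon^{-2}$ once $\epsilon$ is small.

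Fix this $\epsilon$. By Lemmas 3 and 4, both properties also hold for a symmetric finite positive combination of Gaussians. Normalizing it does not change (2). ∎

## C Consequences of Universality

We use Fenichel's (1971) theorem in the following form. A compact, normally hyperbolic attracting invariant manifold persists under a $C^1$-small change of the vector field, as a $C^1$-close attracting invariant manifold.

If such a manifold of $X|_M$ lies in the interior of $K$, it is also asymptotically stable for $X$. Indeed, $y$ decays exponentially and $\dot\sigma=X|_M(\sigma)+O(|y|)$.

### C.1 Proof of Theorem 2(a)

Apply Definition 2 to (5), with a box whose interior contains the cycle. A hyperbolic attracting cycle persists under $C^1$-small perturbations. ∎

### C.2 Proof of Theorem 2(b)

Take a compact neighborhood $U$ of $\mathcal O$ inside its basin. While $\vartheta_j=(\mu_j,\Sigma_j)$ lies in $U$,

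$$\vartheta_{j+1}=\vartheta_j+\tau_jX(\vartheta_j)+\tau_je_j+\tau_j^2e_j'.$$

The $e_j$ are martingale differences with bounded conditional variance, and $|e'_j|$ has bounded conditional mean. These bounds hold because $G$ is bounded by a polynomial in the Gaussian samples, uniformly over $U$.

Stop the process when it leaves $U$. The series $\sum_j(\tau_je_j+\tau_j^2e_j')$ converges almost surely. Given $\epsilon>0$, the inequalities of Doob and Markov show that all its partial sums have norm below $\epsilon$ with probability at least $1-\beta$, once $\sum\tau_j^2$ is small.

On this event, Gronwall's inequality shows that the iterates follow the flow within $O(\epsilon+\max_j\tau_j)$ on each time window of a fixed length. The error tends to zero on late windows.

Choose a smaller neighborhood $U'$ whose forward orbits stay a positive distance from the boundary of $U$. Choose the window length so that the flow maps $\overline{U'}$ into the interior of $U'$. For small errors, induction over the windows shows that iterates started in $U'$ never leave $U$. Their limit set is nonempty, compact and invariant under the flow (Benaïm, 1999). It therefore lies in $\mathcal O$, and so equals $\mathcal O$. ∎

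### C.3 Proof of Theorem 2(c)

Let $Y$ be the mapping torus of $T$. Let $\mathsf v$ be its suspension field and $\phi:Y\to\mathbb R/2\pi\mathbb Z$ its angle, normalized so that $d\phi(\mathsf v)=1$. Choose a metric in which $\mathsf v$ has unit length and is orthogonal to $\ker d\phi$. Then $\mathsf v$ is dual to $d\phi$.

By Nash (1956), every closed smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^n$. Embed $Y$ and translate it into $(0,\infty)^n$. Extend $\phi$ to a tubular neighborhood by nearest-point projection. Near $Y$, take

$$a=2\cos\phi,\qquad b=\sin\phi,\qquad c=-\cos\phi\sin\phi-H\operatorname{dist}(\cdot,Y)^2,$$

where $H>0$ is a constant, and extend these functions smoothly.

Then $a\nabla b+\nabla c=\nabla\phi-H\nabla\operatorname{dist}^2$, which equals $\mathsf v$ on $Y$. Its tangential rates do not depend on $H$. Its normal contraction rate is at least $2H-C$, with $C$ independent of $H$. So $Y$ is normally hyperbolic and attracting for large $H$. Definition 2 and Fenichel's theorem give a nearby attracting manifold, whose return map to $\{\phi=0\}$ is $C^1$-close to $T$. ∎

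### C.4 Proof of Corollary 1

Let $p_N$ be the symmetric mixture constructed for Theorem 2(a) at batch size $N$. For the self-normalized rule, $\mathcal S$ is empty. By Lemma 3, there is $\eta_N>0$ such that the cycle persists for every symmetric log density within $\eta_N$ of $\log p_N$ in $L^1(\gamma)$, up to an additive constant. Dilating the target only dilates the orbits and rescales time.

The function $\log p_N(x)+3\log|x|$ is bounded above. Subtract its supremum and multiply by a radial cutoff. This gives a symmetric $b_N\le0$ in $C_c^\infty(\mathbb R^2\setminus\{0\})$ such that $b_N-3\log|x|$ is within $\eta_N/3$ of $\log p_N$, up to a constant. Set

$$\log p(x)=-\tfrac32\log(1+|x|^2)+\sum_{N\ge2}b_N(x/R_N).$$

In $L^1(\gamma)$, the function $-\frac32\log(1+R^2|x|^2)+3\log R$ tends to $-3\log|x|$ as $R\to\infty$. Also $b_j(tx)\to0$ in $L^1(\gamma)$ as $t\to0$ or $t\to\infty$. We can therefore choose $R_N$ inductively, growing so fast that $\log p(R_Nx)$ is within $\eta_N$ of $\log p_N$, up to a constant, for every $N$.

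Fast growth also makes the sum locally finite, with bounded gradient. Finally, $p\le(1+|x|^2)^{-3/2}$ is integrable. ∎

## D Proof of Proposition 2

Let $\Phi=\kappa\log\bar r-\frac1N\sum_jf(s_j)$. Direct differentiation gives

$$r_i\partial_{r_i}s_j=s_j(\mathbf 1_{i=j}-\pi_i),\qquad r_i^2\partial_{r_i}^2s_j=-2\pi_is_j(\mathbf 1_{i=j}-\pi_i).$$

Hence $D_i\Phi=-r_i^2\partial_{r_i}^2\Phi$ equals (6).

Convexity gives $sf'(s)\ge f(s)-f(0)$ and $\sum_jf(s_j)\ge0$. It follows that $\sum_j\pi_jf'(s_j)\ge-f(0)$. Since $f'(s_i)<f'(N)$, the weights are positive.

The functions $sf'(s)$ and $s^2f''(s)$ are bounded on $(0,N]$. So $\Phi$ has bounded continuous first and second derivatives in $u$, and $h=\Phi-\partial_1\Phi$ is a primitive as in Definition 1. The computation in A.2 gives $\mathbb EG=\nabla_\theta\mathbb E\Phi=-\nabla_\theta\mathcal D_N$.

Both terms of $\mathcal D_N$ are nonnegative by Jensen's inequality. The second vanishes only if $r_1$ is almost surely constant, that is, if $q_\theta=p/Z$.

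For the limit, we may take $Z=1$. The $r_i$ are nonnegative with mean one, so Chernoff's bound gives $\mathbb P(\bar r<\frac12)\le e^{-cN}$ for some $c>0$. We use $t-1-\log t\le2(t-1)^2$ for $t\ge\frac12$, and $-\log\bar r\le\frac1N\sum_i|u_i|$ on the remaining event. This yields

$$0\le-\mathbb E\log\bar r\le\frac{2\operatorname{Var}r_1}N+(\mathbb Eu_1^2)^{1/2}e^{-cN/2}.$$

Since $\kappa=o(N)$, the second term of $\mathcal D_N$ tends to zero.

Finally, $f(s_1)\to f(r_1)$ almost surely, and $|f(s)|\le C(1+s^2)$. On $\{\bar r\ge\frac12\}$, the variable $|f(s_1)|$ is dominated by $C(1+4r_1^2)$. The complement contributes at most $C(1+N^2)e^{-cN}$. Therefore $\mathbb Ef(s_1)\to\mathbb Ef(r_1)=D_f(p\,\|\,q_\theta)$. ∎
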